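# The Exact Price of Deferral Labels in Learn-to-Defer Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to train a learn-to-defer system is to label each training instance with the agent that should have handled it, and then to learn these deferral labels. Charusaie and Samadi showed that deterministic labels can fail when there is one expert. In this paper, we determine how much deferral labels lose. For a classifier and $d-1$ experts, we give a formula for the approximation factor of every randomized labelling rule with $d$ labels, under the best possible use of unlimited labelled data. If the label names a correct agent whenever one exists, the optimal factor is exactly $d-1$, the number of experts. Thus a fair coin removes the known impossibility for one expert, while no randomization removes it for two. Labels from which an optimal deferral rule can always be recovered carry at most one bit, however large $d$ is. We further show that the known gap of $1/3$ in loss grows to $1-o(1)$ with the number of experts.

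## 1 Introduction

Predictive models are often deployed next to human experts, and a learn-to-defer (L2D) system decides who answers each input [10, 14]. With several experts [11, 17], this is a choice among $d$ options. The most direct way to learn the choice is to label each training instance, in hindsight, with an option that answered correctly. One then fits an ordinary multiclass classifier to these *deferral labels*.

Charusaie and Samadi [3] take a different route. They estimate accuracy scores and post-process them with a generalized Neyman–Pearson lemma ($d$-GNP). In support of this choice, they prove an impossibility result for one expert [3, Proposition 5.4]: for each deterministic labelling rule, two distributions produce the same labelled data although they call for opposite decisions. The optimal loss is at most $1/3$ on both, and exchanging their optimal rules gives loss $2/3$. They attribute the failure to compressing two correctness bits into one label. This leaves open whether randomized labels do better, and what happens with more experts.

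The difficulty lies in instances on which several options are correct. Suppose that the classifier alone is correct on slightly more than a $1/d$ fraction of the instances, and that all experts, but not the classifier, are correct on the rest. If ties are broken uniformly, the experts split their labels. The classifier then has the most frequent label, although its error is almost $d-1$ times theirs. One might hope to repair this with a more careful tie-breaking rule, which has exponentially many free parameters, or by reading more from the label distribution than its mode. We show that neither helps.

Our contributions are as follows:

- In Section 3, we show that uniform tie-breaking loses at most a factor $d-1$, under any known constraints on the deferral rule. In particular, it loses nothing for one expert.
- In Section 4, we characterize all labelling rules with a finite factor and compute that factor. We deduce that a rule with factor $R$ carries at most $\log_2(1+R)$ bits, and that $d-1$ is optimal for labels that name a correct option. We also obtain exact trade-offs with label accuracy, expert budget and instance weights.
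- In Section 5, we show that for deterministic deferral the factor $d-1$ persists up to losses near $1/2$. For randomized deferral, we replace the pair $(1/3,\,2/3)$ of [3] by $(O(\log d/d),\,1/5-o(1))$, and by $(o(1),\,1-o(1))$ when more than two distributions are used.

## 2 Related Works

Besides [3], the closest result comes from multilabel classification. Wydmuch et al. [18] give a three-label example in which picking a relevant label uniformly, and predicting the most frequent pick, is inconsistent for precision at one. Menon et al. [12] identify the metrics that this and related reductions do optimize. These works analyze particular reductions. We know of no earlier lower bound that covers all randomized labelling rules and all ways of decoding them. Weighted and randomized relabelling are standard in cost-sensitive learning [1, 8], and our upper bounds in Section 3 are in that spirit.

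Consistent multi-expert surrogates such as [17] add one loss term for every correct expert. Liu et al. [9] and Montreuil et al. [13] connect the resulting growth of instance weights with underfitting and gradient amplification. Example 2 shows that, for a fixed classifier, some such growth is necessary. The method of [9] selects labels using the model being trained, and falls outside our setting.

Our factor resembles distortion in voting with limited communication [6]. It is different from the factor $d-1$ in the offset tree [2], which concerns regret transfer under partial feedback. Here every option's correctness is available to the labelling rule, and the loss remains when the labels are learned perfectly.

## 3 Problem Setting

Let $X$ be the input and $Y$ its target. There are $d\ge2$ options: option $1$ is a fixed classifier $h$, and options $2,\dots,d$ are experts. Let $S\subseteq[d]$ be the set of options whose prediction equals $Y$, and let $\mu$ be the law of $(X,S)$. Every such law occurs with binary targets: let $Y=h(X)$ exactly when $1\in S$, and let expert $j$ predict $Y$ exactly when $j\in S$.

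A deferral rule is a map $f:\mathcal X\to\Delta_d$, where $\Delta_d$ is the probability simplex with vertices $e_1,\dots,e_d$. Its loss and the optimal loss are
$$L^\mu(f)=\mathbb E\sum_{i=1}^d f_i(X)\,\mathbb 1_{i\notin S},\qquad L^\mu_*=\inf_f L^\mu(f).\tag{1}$$

**Labelling rules.** A labelling rule is a map $K:2^{[d]}\to\Delta_d$. Each instance receives a label $Z\sim K(S)$, drawn with fresh randomness. We write
$$p(x)=\mathbb E[K(S)\mid X=x],\qquad \pi=K([d]).$$
This also models cross-entropy training with the soft target $K(S)$, which has the same population objective.

We call $K$ *faithful* if $K(S)$ is supported on $S$ whenever $S\neq\emptyset$. These are the rules that minimize the loss on every training instance. We call $K$ *decisive* if it satisfies the weaker condition $K(\{l\})=e_l$ for all $l$. The rules in [3, Proposition 5.4] are the deterministic faithful rules for $d=2$.

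**Routers.** A router knows $K$, receives the exact law of $(X,Z)$, and returns a deferral rule $f$. It has no other restriction. The *factor* $R(K)$ is the infimum of the $R\ge1$ for which some router guarantees $L^\mu(f)\le R\,L^\mu_*$ for every $\mu$. It is infinite if there is no such $R$. Our question is: *how small can $R(K)$ be, and what must the labels give up to make it small?*

**Reduction to one input.** All our lower bounds use a single input. In that case $\mu$ is a law of $S$, and we write
$$L_i(\mu)=\mu(\{S:i\notin S\}),\qquad K\mu=\sum_S\mu(S)K(S).$$
We use the same notation for nonnegative measures, and $\delta_S$ denotes the point mass at $S$. The lower bounds also cover labelling rules that read the input, the target and the predictions. Indeed, with one input and the binary construction above, these are all functions of $S$.

**Upper bounds.** Fix $\pi\in\Delta_d$ with positive entries and write $\pi(S)=\sum_{l\in S}\pi_l$. For each nonempty proper subset $S$, choose $0<w(S)\le1/\pi(S)$, and set
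$$K_l(S)=\pi_l\Big(1+w(S)\big(\mathbb 1_{l\in S}-\pi(S)\big)\Big),\qquad K(\emptyset)=K([d])=\pi.\tag{2}$$
The choice $w(S)=1/\pi(S)$ gives the faithful rule that samples from $\pi$ conditioned on $S$.

**Proposition 3.1.** *Let $K$ be given by (2), let $\psi_0(x)=[p_1(x)/\pi_1,\dots,p_d(x)/\pi_d]$, and let $\mathcal F$ be any set of deferral rules. Every maximizer $\hat f$ of $\mathbb E\langle f(X),\psi_0(X)\rangle$ over $\mathcal F$ satisfies*
$$L^\mu(\hat f)\le\frac{\max w}{\min w}\ \inf_{f\in\mathcal F}L^\mu(f).$$

When $\mathcal F$ is defined by known linear constraints, this maximization is the program that $d$-GNP solves. For uniform tie-breaking, $w(S)=d/|S|$ and the bound is $d-1$. At $d=2$, a fair coin on ties therefore recovers an optimal deferral rule from one-bit labels. So the failure in [3] comes from determinism. All proofs are in the appendix.

## 4 The Factor of a Labelling Rule

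Rule (2) works because its label distribution reveals the expectation of a reweighted loss, up to a constant shared by all options. We first show that every rule with a finite factor has such an implied loss, and that minimizing it is optimal. Let $H=\{v\in\mathbb R^d:\sum_l v_l=0\}$.

**Theorem 4.1 (Characterization).** *A labelling rule $K$ has a finite factor if and only if there are vectors $u_1,\dots,u_d$ that span $H$ and sum to zero, and costs $c_j(S)\ge0$, such that*
$$K(S)=\pi+\sum_{j=1}^d c_j(S)\,u_j\ \text{ for all }S,\qquad c_j(S)=0\iff j\in S\ \text{ for all }S\ne\emptyset.\tag{3}$$
*In this case, with $\lambda_{ij}=\min\{c_i(S):j\in S,\ i\notin S\}$,*
$$R(K)=\max_{i\ne j}\ \max_{S\not\ni j}\Big\{\mathbb 1_{i\notin S}+\frac{c_j(S)-c_i(S)}{\lambda_{ij}}\Big\}.\tag{4}$$
*The factor is attained by deterministically choosing a minimizer of $\mathbb E[c_j(S)\mid X=x]$ over $j$.*

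A small factor forces the vectors $K(S)$ to spread around $\pi$ almost symmetrically. A simplex has little room for a symmetric set, and this limits how strongly the label can depend on $S$.

**Theorem 4.2 (Information in a deferral label).** *If $R=R(K)$ is finite, then for every label $l$,*
$$\max_S K_l(S)-\pi_l\le R\,\big(\pi_l-\min_S K_l(S)\big).\tag{5}$$
*Consequently,*
$$K_l(S)\le(1+R)\,\pi_l\ \text{ for all }l,S,\qquad \sum_{l=1}^d\max_S K_l(S)\le1+R,\tag{6}$$
*and $I(S;Z)\le\log_2(1+R)$ bits under every law of $S$.*

The logarithm of the sum in (6) is the maximal leakage of the channel $K$ [5]. For a decisive rule the sum equals $d$, which gives our main conclusion.

**Corollary 4.3 (Exact price of deferral labels).** *The minimum of $R(K)$ over faithful rules, and over decisive rules, is $d-1$. More generally, for $2/d\le\alpha\le1$,*
$$\min\Big\{R(K):\ \frac1d\sum_{l=1}^dK_l(\{l\})\ge\alpha\Big\}=\alpha d-1.$$

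Call a rule *consistent* if its factor is $1$. A consistent rule carries at most one bit. On instances with a single correct option, it names that option with average probability at most $2/d$, only twice that of a blind guess. Faithful labels can therefore be consistent only when there is one expert.

**Example 1 (Expert intervention budget).** Suppose that the labels must respect a budget $0<b\le1-1/d$ at least on instances where everybody is correct, so that $\pi_2+\dots+\pi_d\le b$. Some expert $l$ then has $\pi_l\le b/(d-1)$. For a faithful rule, (6) gives
$$R(K)\ge\frac{d-1}{b}-1.$$
This is attained by (2) with $\pi_2=\dots=\pi_d=b/(d-1)$ and $w(S)=1/\pi(S)$. For one expert, a budget $b<1/2$ on the labels thus restores the impossibility, with the exact factor $(1-b)/b$.

**Example 2 (Weighted labels).** Give each instance a weight $\omega(S)\in[1,W]$, where $1\le W\le d-1$. The router now receives the law of $(X,Z)$ under $\mu^\omega\propto\omega\mu$, but is evaluated under $\mu$. We claim that the best factor for decisive labels is exactly $(d-1)/W$.

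For every $f$, we have $L^\mu(f)\le\mathbb E[\omega]\,L^{\mu^\omega}(f)\le W L^\mu(f)$, and every law has the form $\mu^\omega$. A weighted factor $R$ hence gives an unweighted factor $WR$, so $WR\ge d-1$. Conversely, take uniform tie-breaking and $\omega(S)=\min\{\max(|S|,1),W\}$. The proof of Proposition 3.1 applies with $\omega w$ in place of $w$, and $\omega w\in[dW/(d-1),d]$ on nonempty proper subsets. In particular, consistency requires weights whose range is at least the number of experts.

**Example 3 (Softmax targets).** Let $K_l(S)\propto\exp(\beta\,\mathbb 1_{l\in S})$ with $\beta>0$. This is (2) with uniform $\pi$ and $w(S)=d(e^\beta-1)/\big(d+|S|(e^\beta-1)\big)$. The maximum and minimum in (5) occur at $\{l\}$ and $[d]\setminus\{l\}$. The resulting lower bound matches Proposition 3.1:
$$R(K)=\frac{(d-1)e^\beta+1}{e^\beta+d-1}.$$
With two or more experts, no temperature is consistent.

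## 5 Deferral Labels at a Fixed Loss Level

The distributions behind Theorem 4.1 may have very small losses. In this section, we show that the failure also occurs at constant losses, as it does in [3]. We begin with deterministic deferral.

**Theorem 5.1 (Exact loss of deterministic deferral).** *Let $K$ be decisive and $0\le\eta\le1/(2d-1)$. There are laws $\mu_1,\dots,\mu_d$ with the same label law such that, for every $j$,*
$$\min_iL_i(\mu_j)\le\eta\qquad\text{and}\qquad L_j(\mu_j)\ge(d-1)\eta.$$

Together with Proposition 3.1, this shows that the minimax loss of deterministic deferral, given $L^\mu_*\le\eta$, is exactly $(d-1)\eta$. At the endpoint, the optimal loss is about $1/(2d)$ and the loss incurred is about $1/2$. The laws in the proof differ only on nonempty proper subsets. Hence it does not help to discard, or to mark separately, the instances on which all options are correct or all are wrong.

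Next, we obtain two indistinguishable distributions that also defeat randomized deferral, at the cost of a logarithm.

**Theorem 5.2 (Two distributions).** *Let $k=\lceil\log_2d\rceil$ and $\epsilon=2k/(d-k)$. For every decisive $K$, there are two laws with the same label law, each with optimal loss at most $\epsilon$, such that every deferral rule has loss at least $\frac1{5(1+\epsilon)}$ on one of them.*

Finally, with more distributions, a router can be almost always wrong while some option is almost always correct.

**Theorem 5.3 (Excess loss).** *Let $\rho=(\ln d/d)^{1/4}$.*

1. *For every decisive $K$, there is a finite family of laws with the same label law, each with optimal loss at most $4\rho$, on which every deferral rule has average loss at least $1-6\rho$.*
2. *For all sufficiently large $d$, some decisive $K$ and some router satisfy, for every $\mu$,*
$$L^\mu(f)-L^\mu_*\le1-\frac{d^{-1/4}}{100\sqrt{\ln d}}.$$

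*Hence the minimax excess loss of decisive labels is $1-d^{-1/4+o(1)}$.*

## 6 Conclusion

Deferral labels that name a correct agent cost a factor equal to the number of experts, and uniform tie-breaking is already optimal. The factor can be lowered by making the labels noisier or the weights less even, at the exact rates found above. This gives a quantitative reason to prefer the score-based approach of [3] when there are several experts.

Our results concern a fixed classifier and rules that label one instance at a time. Within this setting, two questions remain open. We do not know whether the logarithm in Theorem 5.2 is needed. Also, the rule in Theorem 5.3(2) is decisive but not faithful, so faithful rules might have an excess loss even closer to $1$.

## A Proof of Proposition 3.1

The formula for $K_l(S)$ in (2) also holds at $S=\emptyset$ and $S=[d]$, whatever value $w$ takes there. Give it the value $\min w$. For every $S$,
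$$K_l(S)/\pi_l=1+w(S)(1-\pi(S))-w(S)\,\mathbb 1_{l\notin S}.$$
Only the last term depends on $l$. Hence $\hat f$ minimizes $\mathbb E\big[w(S)\sum_lf_l(X)\mathbb 1_{l\notin S}\big]$ over $\mathcal F$. For every $f$, this quantity lies between $(\min w)L^\mu(f)$ and $(\max w)L^\mu(f)$, which proves the claim. ∎

## B Proof of Theorem 4.1

We use Motzkin's transposition theorem [15]: if the system $Ax>0$, $x\ge0$, $Cx=0$ has no solution, then there are a nonzero $a\ge0$ and a vector $g$ with $A^\top a+C^\top g\le0$.

In Steps (i)–(iii), fix a router with a finite guarantee $R\ge1$. We (i) find a linear test for each pair of options, (ii) derive (3), and (iii) prove the lower bound in (4). Step (iv) proves the converse.

**Step (i).** Fix $i\ne j$. We claim that no nonnegative measures $\mu,\mu'$ satisfy
$$K\mu=K\mu',\qquad L_j(\mu)>2R\,L_i(\mu),\qquad L_i(\mu')>2R\,L_j(\mu').$$
Such measures would have the same positive mass. Normalize them, and average each with $\delta_{\{i,j\}}$. The three relations are preserved. Options $i,j$ now have error at most $1/2$, and all others have error at least $1/2$.

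The router returns the same $f$ for both laws, and by symmetry we may assume $f_i\le1/2$. Under $\mu$, every option other than $i$ has error at least $L_j(\mu)$. So the loss is at least $L_j(\mu)/2>R\,L_i(\mu)$, a contradiction.

By Motzkin's theorem, there are $g_{ij}\in\mathbb R^d$ and $a_1,a_2\ge0$, not both zero, such that for all $S$,
$$a_1\big(\mathbb 1_{j\notin S}-2R\,\mathbb 1_{i\notin S}\big)\le\langle g_{ij},K(S)\rangle\le a_2\big(2R\,\mathbb 1_{j\notin S}-\mathbb 1_{i\notin S}\big).$$
Taking $S=\{i\}$ and $S=\{j\}$ gives $a_1\le2Ra_2$ and $a_2\le2Ra_1$, so both are positive. Therefore
$$\langle g_{ij},K(S)\rangle\ \begin{cases}=0&i\in S,\ j\in S,\\>0&i\in S,\ j\notin S,\\<0&i\notin S,\ j\in S.\end{cases}\tag{7}$$

**Step (ii).** Let $v_l=K([d]\setminus\{l\})-\pi\in H$. By (7), $g_{ij}$ is orthogonal to $\pi$ and to $v_l$ for $l\notin\{i,j\}$, while $\langle g_{ij},v_j\rangle>0>\langle g_{ij},v_i\rangle$.

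Since $\dim H=d-1$, there is a nontrivial relation $\sum_l\beta_lv_l=0$. Applying $g_{ij}$ to any such relation shows that $\beta_j$ is a fixed positive multiple of $\beta_i$. So the relation is unique up to scaling, and we can take all $\beta_l>0$. The vectors $u_l=\beta_lv_l$ then span $H$ and sum to zero.

Write $K(S)-\pi=\sum_lc_l(S)u_l$, normalized by $\min_lc_l(S)=0$. As $\langle g_{ij},u_i\rangle=-\langle g_{ij},u_j\rangle$, we have
$$\langle g_{ij},K(S)\rangle=\big(c_j(S)-c_i(S)\big)\langle g_{ij},u_j\rangle .$$
By (7), for nonempty $S$ the costs are equal on $S$ and strictly larger outside $S$. This proves (3).

**Step (iii).** Take any representation (3). It satisfies $u_l=\beta_lv_l$ with $\beta_l=1/c_l([d]\setminus\{l\})>0$. For a nonnegative measure $\nu$, let $c_l(\nu)=\sum_S\nu(S)c_l(S)$. We claim that
$$\text{if }i\text{ is the unique minimizer of }c_l(\nu),\text{ then }L_i(\nu)\le R\,L_j(\nu)\text{ for all }j.\tag{8}$$

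For small $\epsilon>0$, define two laws. The first is $\epsilon\nu$, with its remaining mass on $[d]$. The second puts mass $\epsilon\beta_l\big(c_l(\nu)-c_i(\nu)\big)$ on $[d]\setminus\{l\}$ for each $l$, and its remaining mass on $[d]$. Since $\sum_lu_l=0$, both have label law $\pi+\epsilon\sum_lc_l(\nu)u_l$. Under the second law, $i$ is the only option with zero error, so the router must return $e_i$. Its guarantee under the first law gives (8).

Now fix $i\ne j$ and $S\not\ni j$, and let $a=c_j(S)-c_i(S)$. If $a\le0$, the corresponding term of (4) is at most $1\le R$. Otherwise, let $S'$ attain $\lambda_{ij}$, take $0\le t<a/\lambda_{ij}$, and set
$$\nu=\delta_S+t\,\delta_{S'}+N\delta_{\{i,j\}}.$$
Then $c_j(\nu)-c_i(\nu)=a-t\lambda_{ij}>0$. These two costs do not depend on $N$, while all others tend to infinity with $N$. For large $N$, (8) gives $\mathbb 1_{i\notin S}+t\le R$. Letting $t\uparrow a/\lambda_{ij}$ shows that $R$ is at least the right side of (4).

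**Step (iv).** Suppose that (3) holds, and let $R^*$ be the right side of (4). Taking $S=\emptyset$ and a suitably ordered pair shows $R^*\ge1$. For all $S$ and $i\ne j$,
$$\mathbb 1_{i\notin S}+\frac{c_j(S)-c_i(S)}{\lambda_{ij}}\le R^*\,\mathbb 1_{j\notin S}.\tag{9}$$
For $j\notin S$, this is the definition of $R^*$. For $j\in S$, it follows from (3) and the definition of $\lambda_{ij}$.

The kernel of $c\mapsto\sum_lc_lu_l$ consists of the constant vectors. Hence $p(x)$ determines the numbers $\mathbb E[c_l(S)\mid x]$ up to a common constant, and the router can choose a minimizer $i$. Taking conditional expectations in (9) gives $\Pr(i\notin S\mid x)\le R^*\Pr(j\notin S\mid x)$ for every $j$. Minimizing over $j$ and integrating over $x$ completes the proof. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

By (9), we have $c_j(S)-c_i(S)\le R\lambda_{ij}$ for all $S$ and $i\ne j$. Fix a label $l$, and let $a_j$ be the $l$-th coordinate of $u_j$. These numbers sum to zero, and they are not all zero because the $u_j$ span $H$. Put
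$$T=\{j:a_j>0\},\qquad A=\sum_{j\in T}a_j=\sum_{i\notin T}|a_i|>0.$$
For $j\in T$ and $i\notin T$, we have $\lambda_{ij}\le c_i(T)$ and $c_j(T)=0$. Thus, for every $S$,
$$\begin{aligned}K_l(S)-\pi_l&=\sum_{j\in T}\sum_{i\notin T}\frac{a_j|a_i|}{A}\big(c_j(S)-c_i(S)\big)\\&\le R\sum_{i\notin T}|a_i|\,c_i(T)=R\big(\pi_l-K_l(T)\big).\end{aligned}$$
This proves (5), and (6) follows from $K_l(T)\ge0$. Finally, $I(S;Z)\le\mathbb E\,\mathrm{KL}(K(S)\,\|\,\pi)$, which is at most $\log_2(1+R)$ bits by (6).

For the corollary, (6) gives $\alpha d\le1+R(K)$. To attain $R=\alpha d-1$, use (2) with uniform $\pi$ and
$$w(S)=\min\Big\{\frac d{|S|},\ \frac{Rd}{d-1}\Big\}.$$
Then $K_l(\{l\})=(1+R)/d=\alpha$ and $\max w/\min w=R$. At $\alpha=1$ this is uniform tie-breaking, which is faithful. ∎

## D Proof of Theorem 5.1

For $i\ne j$, let $U_{ij}$ be the set of $o\in\Delta_d$ such that
$$o\ge(1-1/d)\,K\nu\quad\text{coordinatewise}$$
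for some law $\nu$ supported on $\{S:i\in S,\ j\notin S\}$. This set is nonempty and compact. To each $o$ we associate the directed graph with an edge $i\to j$ whenever $o\in U_{ij}$. We show that (i) one of these graphs has a directed cycle, and (ii) such a cycle gives the required laws.

**Step (i).** Suppose that all the graphs are acyclic. View each permutation $\sigma$ of $[d]$ as a vector in $\mathbb R^d$, and define
$$V_\sigma=\bigcup_{\sigma_j<\sigma_i}U_{ij},\qquad\Phi(o)=\sum_\sigma\operatorname{dist}(o,V_\sigma)\,\sigma .$$
The map $\Phi$ is Lipschitz. If $o\in U_{ij}$, then every $\sigma$ with a positive coefficient has $\sigma_j>\sigma_i$. At least one coefficient is positive, namely that of a topological ordering of the graph of $o$. By compactness, there is $\epsilon_0>0$ such that $\Phi_j-\Phi_i\ge\epsilon_0$ on $U_{ij}$ for all $i\ne j$.

Let $\Gamma\subset\Delta_d$ consist of the vectors whose two smallest coordinates are equal. It is star-shaped about the uniform vector, so it is contractible. It also lies in finitely many affine subspaces of dimension $d-2$. If $P$ is the orthogonal projection onto $H$, then $P\Phi(\Gamma)$ has measure zero in $H$. Choose $\xi\in H\setminus P\Phi(\Gamma)$ with $\|\xi\|_\infty<\epsilon_0/2$.

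For $p\in\Delta_d$, raise its smallest coordinate to the value of its second smallest, renormalize, and call the result $r(p)$. The map $r:\Delta_d\to\Gamma$ is continuous. The added mass is at most $1/(d-1)$, so $r(p)\ge(1-1/d)\,p$.

Let $\Sigma=\{z\in[0,1]^d:\min_lz_l=0,\ \max_lz_l=1\}$. For $z\in\Sigma$, let $\nu_z$ be the law under which the options err independently with probabilities $z_l$. Define
$$G(z)=P\Phi\big(r(K\nu_z)\big)-\xi.$$
This is a continuous map from $\Sigma$ to $H\setminus\{0\}$. It factors through $\Gamma$, so it is null-homotopic.

For each $z$, pick $i,j$ with $z_i=0$ and $z_j=1$. Then $r(K\nu_z)\in U_{ij}$, so $G_j(z)>G_i(z)$. We also have $(Pz)_j>(Pz)_i$. The segment from $G(z)$ to $Pz$ therefore avoids zero, and $z\mapsto Pz$ is null-homotopic in $H\setminus\{0\}$ as well. But $z\mapsto Pz/\|Pz\|_2$ is a homeomorphism from $\Sigma$ onto the unit sphere of $H$, which is not contractible. This is a contradiction.

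**Step (ii).** Take $o$ whose graph has a directed cycle, and let $T$ be the vertex set of the cycle. For each edge $i\to j$ of the cycle, let $\nu$ witness $o\in U_{ij}$, and set
$$\tilde\nu_j=(1-1/d)\,\nu+\sum_l\big(o-(1-1/d)K\nu\big)_l\,\delta_{\{l\}}.$$
This is a probability law, and $K\tilde\nu_j=o$ because $K$ is decisive. Moreover, $L_i(\tilde\nu_j)\le1/d$ and $L_j(\tilde\nu_j)\ge1-1/d$. For $j\in T$, let
$$\mu_j=d\eta\,\tilde\nu_j+(1-d\eta)\,\delta_T.$$
These laws have a common label law and satisfy $L_i(\mu_j)\le\eta$ and $L_j(\mu_j)\ge(d-1)\eta$. For $j\notin T$, let $\mu_j$ be any one of them. Then $L_j(\mu_j)\ge1-d\eta\ge(d-1)\eta$. ∎

## E Proof of Theorem 5.2

We need two lemmas. The first turns similar label laws into identical ones.

**Lemma E.1.** *Let $K$ be decisive, let $\nu_1,\dots,\nu_t$ be laws, and put $\Lambda=\sum_l\max_a(K\nu_a)_l$. There are laws $\tilde\nu_a\ge\nu_a/\Lambda$ that all have the same label law.*

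*Proof.* With $m_l=\max_a(K\nu_a)_l$, take
$$\tilde\nu_a=\frac1\Lambda\Big(\nu_a+\sum_l\big(m_l-(K\nu_a)_l\big)\delta_{\{l\}}\Big).$$
Each has total mass one and label law $m/\Lambda$. ∎

For $i\notin T$, let $\operatorname{gap}(i\mid T)$ be the total variation distance between the sets
$$\operatorname{conv}\{K(S):S\supseteq T,\ i\in S\}\quad\text{and}\quad\operatorname{conv}\{K(S):S\supseteq T,\ i\notin S\}.$$
Enlarging $T$ cannot decrease this distance. The next lemma adapts the bound of Gluskin and Litvak [4] on the asymmetry of polytopes with few vertices.

**Lemma E.2.** *If $1\le|T|=k<d$, then $\operatorname{gap}(i\mid T)\le2k/(d-k)$ for some $i\notin T$.*

*Proof.* Let $\theta$ be the smallest of these gaps, and assume $\theta>0$. Total variation distance is the largest difference in expectation of a $[0,1]$-valued function. By the minimax theorem, each $i\notin T$ thus has a vector $g_i\in[0,1]^d$ and a threshold $t_i\in[0,1]$ with the following property. For $S\supseteq T$, the number $\langle g_i,K(S)\rangle-t_i$ is at least $\theta/2$ if $i\in S$, and at most $-\theta/2$ otherwise.

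Let $G$ be the $(d-k)\times d$ matrix with rows $g_i-t_i\mathbf 1$. Its entries lie in $[-1,1]$. For every sign vector $s$, the convex set $G\Delta_d$ contains a point $x$ with $s_ix_i\ge\theta/2$ for all $i$. Comparing support functions shows that $G\Delta_d$ contains the cube $[-\theta/2,\theta/2]^{d-k}$.

In particular, $G$ has rank $d-k$, and for each $l$ there is $a_l\in\Delta_d$ with $Ga_l=-(\theta/2)Ge_l$. The column-stochastic matrix $A$ with columns $a_l$ satisfies $GA=-(\theta/2)G$. So $-\theta/2$ is an eigenvalue of $A$ with multiplicity at least $d-k$. The remaining $k$ eigenvalues have modulus at most one. Therefore
$$0\le\operatorname{tr}A\le k-(d-k)\theta/2.\qquad∎$$

**Proof of Theorem 5.2.** Say that $j$ dominates $i$ if $\operatorname{gap}(i\mid\{j\})>\epsilon$. Suppose that in every pair, one option dominates the other. Among any $n$ options, one then dominates at least $(n-1)/2$ of the others. Choosing such options greedily, and padding if necessary, gives a set $T$ of size $k$ such that every option outside $T$ is dominated by a member of $T$. Then $\operatorname{gap}(i\mid T)>\epsilon$ for all $i\notin T$, contrary to Lemma E.2.

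So there is a pair $i,j$ in which neither dominates the other. This gives laws $\alpha,\alpha',\beta,\beta'$ with
$$\mathrm{TV}(K\alpha,K\alpha')\le\epsilon,\qquad\mathrm{TV}(K\beta,K\beta')\le\epsilon.$$
Here both options are always correct under $\alpha$ and $\beta$. Of the two, only $j$ is correct under $\alpha'$, and only $i$ is correct under $\beta'$.

Let $\nu_1=(\alpha+\beta')/2$ and $\nu_2=(\alpha'+\beta)/2$. The errors of $(i,j)$ under these laws are $(0,1/2)$ and $(1/2,0)$. Lemma E.1 applies with $\Lambda=1+\mathrm{TV}(K\nu_1,K\nu_2)\le1+\epsilon$. Set
$$\mu_a=\tfrac45\tilde\nu_a+\tfrac15\delta_{\{i,j\}},\qquad a=1,2.$$
Each has optimal loss at most $1-1/\Lambda\le\epsilon$. The sum $L_l(\mu_1)+L_l(\mu_2)$ is at least $2/(5\Lambda)$ for $l\in\{i,j\}$, and at least $2/5$ for every other $l$. Averaging over $l\sim f$ completes the proof. ∎

## F Proof of Theorem 5.3

**Part 1.** We use the standard fact that a short message says little about most of many independent bits, as in [16]. Information is measured in nats.

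Let $t=\lceil1/\rho\rceil\le2/\rho$, and let $S$ contain each option independently with probability $1/t$. Let $p$ be the label law. Let $\nu_i$ be the law of $S$ given $i\in S$, and put $p^i=K\nu_i$. By independence,
$$\frac1t\sum_i\mathrm{KL}(p^i\|p)\le\sum_iI(\mathbb 1_{i\in S};Z)\le I(S;Z)\le\ln d.$$
The set $T$ of the $t$ options with the smallest divergences thus satisfies $\sum_{i\in T}\mathrm{KL}(p^i\|p)\le t^2\rho^4$. For each label $l$,
$$\max_{i\in T}\sqrt{p^i_l}\le\sqrt{p_l}+\Big(\sum_{i\in T}\big(\sqrt{p^i_l}-\sqrt{p_l}\big)^2\Big)^{1/2}.$$
Take Euclidean norms over $l$, and use $\sum_l(\sqrt{p^i_l}-\sqrt{p_l})^2\le\mathrm{KL}(p^i\|p)$. This shows that Lemma E.1 applies to $(\nu_i)_{i\in T}$ with $\sqrt\Lambda\le1+t\rho^2$. Hence $1-1/\Lambda\le2t\rho^2\le4\rho$.

Under $\tilde\nu_i$, option $i$ has error at most $4\rho$. Any fixed option has average accuracy at most $2/t$ over the laws $\nu_i$. Its average accuracy over the laws $\tilde\nu_i$ is therefore at most $2/t+4\rho\le6\rho$.

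**Part 2.** Set
$$t=\big\lceil d^{1/4}\sqrt{\ln d}\,\big\rceil,\qquad s=\lfloor d/t\rfloor,\qquad\beta=\frac1{6\sqrt d},\qquad\gamma=\frac1{50t},$$
and let $q_0\in\Delta_d$ be uniform. We (i) construct a matrix of tests, and then (ii) use it to define a rule with excess loss at most $1-\gamma$.

**Step (i).** Let $A$ be a $d\times d$ matrix of independent Bernoulli$(1/t)$ entries. We claim that the following hold with probability $1-o(1)$:

- (a) For every $S$ with $|S|\le s$, there is $q_S\in\Delta_d$ with entries at most $2/d$ and $\|A(q_S-q_0)-\beta\mathbf 1_S\|_\infty\le\beta/10$, where $\mathbf 1_S$ is the indicator vector of $S$.
- (b) For every $\sigma\in\Delta_d$ with entries at most $1/t$, we have $\sum_l\big((A^\top\sigma)_l-\frac{\ln d}t\big)_+\le2\ln d$.
- (c) $\|Aq_0\|_\infty\le2/t$.

Property (c) follows from Chernoff's bound and a union bound.

For (b), by convexity it suffices to consider $\sigma$ uniform on a set of size $t$. The variables $B_l=t(A^\top\sigma)_l$ are then independent Binomial$(t,1/t)$, and
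$$\mathbb E\,e^{(B_l-\ln d)_+}\le1+e^{e-1}/d\le1+6/d.$$
By Markov's inequality, (b) fails for this $\sigma$ with probability at most $e^6d^{-2t}$. There are at most $d^t$ such sets.

For (a), let $g_r=A(e_{2r-1}-e_{2r})$ for $r\le\lfloor d/2\rfloor$. The entries of these vectors are independent and symmetric, and each is nonzero with a common probability $\theta\in[1/t,2/t]$. Consider the vectors
$$q=q_0+\frac1d\sum_r\zeta_r(e_{2r-1}-e_{2r}),\qquad\zeta_r\in[-1,1].$$
They lie in $\Delta_d$ and have entries at most $2/d$. The images $A(q-q_0)$ form a compact convex set with support function $N(v)=\frac1d\sum_r|\langle g_r,v\rangle|$. By separation, it is enough to show that
$$N(v)\ge\beta\sum_{i\in S}|v_i|-\frac\beta{10}\|v\|_1\quad\text{for all }v\in\mathbb R^d\text{ and all }|S|=s.\tag{10}$$

Let $\xi$ be a sum of $s$ entries of $g_1$. For large $d$, we have $\mathbb E\xi^2=s\theta\ge1$ and $\mathbb E\xi^4\le4(s\theta)^2$. Hölder's inequality then gives $\mathbb E|\xi|\ge\sqrt{s\theta}/2$. The function $v\mapsto\mathbb E|\langle g_1,v\rangle|$ is convex, and invariant under permutations and sign changes. Replacing $v$ by its absolute value, and averaging over signs outside $S$ and permutations of $S$, gives
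$$\mathbb EN(v)\ge\frac13\cdot\frac{\mathbb E|\xi|}s\sum_{i\in S}|v_i|\ge\beta\sum_{i\in S}|v_i|,$$
where we used $\theta/s\ge1/d$. The symmetrization and contraction inequalities [7], with independent random signs $\varepsilon_r$, give
$$\mathbb E\sup_{\|v\|_1\le1}|N(v)-\mathbb EN(v)|\le\frac4d\,\mathbb E\Big\|\sum_r\varepsilon_rg_r\Big\|_\infty.$$
Each coordinate of the last sum has independent terms in $[-1,1]$ and variance at most $d/t$. By Bernstein's inequality, the right side is $O\big(\sqrt{\ln d/(td)}\big)=o(\beta)$. Markov's inequality now yields (10) with probability $1-o(1)$.

**Step (ii).** Fix $A$ satisfying (a)–(c). Define $K(\{l\})=e_l$, $K(S)=q_S$ for $2\le|S|\le s$, and $K(S)=q_0$ otherwise. It suffices to find, for each attainable label law $o$, a vector $f\in\Delta_d$ with excess loss at most $1-\gamma$ on every $\mu$ with $K\mu=o$. The router applies this choice at $o=p(x)$. The choice can be made measurably, since the condition is semialgebraic.

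Suppose that no such $f$ exists for some $o$. Consider the finite game in which the router picks $j$, and the opponent picks $i$ and a vertex $\mu$ of the polytope $\{\mu:K\mu=o\}$, with payoff $L_j(\mu)-L_i(\mu)$. Its value exceeds $1-\gamma$. Drawing $(I,\mu)$ from an optimal strategy of the opponent, and then $S\sim\mu$, gives a random pair $(I,S)$ with
$$\mathbb E[K(S)\mid I]=o,\qquad\Pr(j\in S)+\Pr(I\notin S)<\gamma\ \text{ for all }j.\tag{11}$$

Let $\sigma$ be the law of $I$. By (11), its entries are below $\gamma\le1/t$. Also $\Pr(S=\{I\})\le\sum_i\sigma_io_i\le\gamma$ and $\mathbb E|S|\le\gamma d$. Hence
$$\Pr(|S|\le1)\le2\gamma,\qquad\Pr(|S|>s)\le\gamma t=1/50.$$

For $\sigma_i>0$, put $p^i=\mathbb E[K(S)\mathbb 1_{|S|\ne1}\mid I=i]$. Each $p^i$ is bounded coordinatewise by the vector $\bar o$ with $\bar o_l=\min\{o_l,2/d\}$. So $v=\bar o-\sum_i\sigma_ip^i$ has entries in $[0,2/d]$ and total mass at most $2\gamma$. By (b),
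$$\langle\sigma,Av\rangle\le\frac{2\gamma\ln d}t+\frac{4\ln d}d.\tag{12}$$

For a lower bound, let $I'\sim\sigma$ be independent of $(I,S)$. Since $A\ge0$ and $\bar o\ge p^i$,
$$\langle\sigma,Av\rangle\ge\mathbb E\Big[\mathbb 1_{|S|\ne1}\big((AK(S))_I-(AK(S))_{I'}\big)\Big].$$
Split $K(S)$ as $q_0+(K(S)-q_0)$. Because $I$ and $I'$ have the same law, (c) shows that the first part contributes at least $-4\gamma/t$. By (a), the second part contributes at least
$$\beta\Big(\Pr(2\le|S|\le s,\ I\in S)-\Pr(I'\in S)-\tfrac15\Big)\ge\beta\Big(1-\tfrac1{50}-4\gamma-\tfrac15\Big)\ge\frac\beta2.$$
Combining this with (12) gives
$$\frac1{12\sqrt d}\le\frac{2\ln d+4}{50t^2}+\frac{4\ln d}d\le\frac{1+o(1)}{25\sqrt d},$$
which is false for large $d$. So the excess loss is at most $1-\gamma$, and $\gamma\ge d^{-1/4}/(100\sqrt{\ln d})$. ∎
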